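\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ls}{{l_\star}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\xb}{\overline{\xi}}

\begin{document}

\begin{center}
{\Large\textbf{Bayesian Parameter Estimation for Partially Observed McKean-Vlasov Diffusions at a Cost Polynomial in the Time Horizon}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of computing posterior expectations for the parameters and states of a McKean-Vlasov diffusion observed with noise at $T$ times. Existing multilevel Markov chain Monte Carlo (MCMC) bounds give mean square error $\epsilon^2$ at cost $\mathcal{O}(\epsilon^{-6})$, with a constant that grows exponentially in $T$. For bounded, Lipschitz, uniformly elliptic coefficients we construct an estimator whose cost is $\epsilon^{-2}$ times a polynomial in $T$, $\log(1/\epsilon)$, the log-evidence, the mixing time of one coarse chain, and a stability constant $S$ of the flow of laws. For a compact parameter set and a model that is Lipschitz in the parameter, no mixing hypothesis is needed. We prove that the power $\epsilon^{-2}$ cannot be lowered in general, and that without control of $S$ every algorithm needs time exponential in $T$. For the repulsive Kuramoto model, $S$ is bounded uniformly in $T$.
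\end{abstract}

\section{Introduction}

This article is about Bayesian computation for a McKean-Vlasov (MV) stochastic differential equation (SDE) of which one path is observed, with noise, at times $1,\dots,T$. Jasra and Wu \cite{jw}, building on the filter of \cite{aj} and on particle MCMC \cite{adh}, gave a multilevel estimator of posterior expectations. Their Theorem 4.1 yields a mean square error (MSE) of $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-6})$. It assumes twice differentiable coefficients, likelihood and test function, a likelihood bounded away from zero, and uniform ergodicity of a Markov kernel at every level. Ning and Wu \cite{nw} obtained the same cost with a law-dependent diffusion coefficient. We know of no better bound in the literature.

Two things make this bound large. One is the power of $\epsilon$. Without data and at a fixed horizon, costs near $\epsilon^{-2}$ are known for several classes of MV SDEs \cite{bs,hkn,rick,st}, so an improvement here is to be expected. The other is the constant, which, as noted in \cite{jw}, grows exponentially in $T$. This is our main concern. The growth has three sources: synchronously coupled paths drift apart, the posterior can have an exponentially large density with respect to the prior, and errors in the laws feed back into the dynamics. We show that the first two can be removed altogether, with no contraction or ergodicity of the signal. The third is measured by a stability constant $S$, defined in \eqref{eq:S}, and cannot be removed.

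The results are the following.
\begin{itemize}
\item Under uniform ellipticity we prove an MSE bound whose constant does not depend on $T$. The cost is $\epsilon^{-2}$ times an explicit polynomial. The coefficients need only be bounded and Lipschitz, both may depend on the law, and the likelihood and test function need only be bounded and measurable (Theorem \ref{thm:main}).
\item When the parameter set is a cube and the model is Lipschitz in the parameter, we remove all assumptions on mixing (Theorem \ref{thm:exact}).
\item For fixed $T$, under hypotheses implied by those of \cite{jw}, the cost is $\mathcal{O}(\epsilon^{-2}|\log\epsilon|^{15})$ (Theorem \ref{thm:fixed}).
\item Under the model hypotheses of \cite{jw}, no algorithm has cost $o(\epsilon^{-2})$, and none has cost polynomial in $T$ alone (Theorem \ref{thm:lower}).
\end{itemize}
These are complexity results for new estimators. The polynomials have high degree, we have not optimized them, and we make no claim about practical run times. The algorithm takes upper bounds on $S$ and on the negative log-evidence as inputs.

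Several ingredients come from earlier work. Fang and Giles \cite{fg} used a change of measure to control the growth in time of multilevel Monte Carlo \cite{giles} variances for ergodic SDEs, and this was applied to filtering in \cite{bjst}. Forcing two paths to meet by a change of measure appears in \cite{wang} and, for the last time step, in \cite{giles2}. Our steering term is that of the bridge in \cite{dg}. Bridges with common end points are used in multilevel MCMC for ordinary diffusions; see \cite{snj} and its references. Correcting one coarse chain by weights of random level follows \cite{chada,rg,vhf}. Our approximation of the laws is related to the iterative multilevel schemes of \cite{hkn,stt}, and uses the median of means \cite{jvv}. Polynomial-time posterior computation for a different MV problem, regression on the density of the process, is studied in \cite{cn}.

Section \ref{sec:problem} sets out the model and Section \ref{sec:method} the estimator. Section \ref{sec:theory} contains the theorems. Section \ref{sec:ex} bounds $S$ in two examples. The technical proofs are in Appendix \ref{app}.

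\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

For $\theta\in\Theta\subseteq\R^{d_\theta}$ let $X_0=x_0\in\R^d$ and
\begin{equation}\label{eq:sde}
dX_t=a_\theta\big(X_t,\xb_\theta(X_t,\mu_{t,\theta})\big)dt+\sigma_\theta\big(X_t,\xb_\theta(X_t,\mu_{t,\theta})\big)dW_t,\qquad
\xb_\theta(x,\mu)=\int\xi_\theta(x,y)\mu(dy).
\end{equation}
Here $W$ is a Brownian motion in $\R^d$, $\mu_{t,\theta}$ is the law of $X_t$, and $a_\theta,\sigma_\theta,\xi_\theta$ take values in $\R^d,\R^{d\times d},\R^{d_\xi}$. This includes the equations of \cite{jw,nw}. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The following is always in force.

\begin{itemize}
\item[(\textbf{D1})] The functions $a,\sigma,\xi$ are jointly measurable. For some $K\ge1$ and every $\theta$, the functions $a_\theta,\sigma_\theta,\xi_\theta$ are bounded by $K$ and $K$-Lipschitz.
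\end{itemize}
Unless stated otherwise, constants $C,C_1,\dots$ depend only on $(K,d,d_\xi)$. In particular they do not depend on $T$.

The observation $y_k$ has likelihood $G_\theta(x_k,y_k)$, which is bounded and measurable in $(\theta,x_k)$. The prior density is $\nu$. Let $P$ be the joint prior law of $(\theta,X_{1:T})$, and put
\[
\G(\theta,x_{1:T})=\prod_{k=1}^T\frac{G_\theta(x_k,y_k)}{\sup_{\theta',x}G_{\theta'}(x,y_k)}\in[0,1],\qquad
\pi(\varphi)=\frac{P(\G\varphi)}{P(\G)}.
\]
We want the posterior expectation $\pi(\varphi)$. Let $\Lambda<\infty$ satisfy $P(\G)\ge e^{-\Lambda}$. If $G$ is bounded above and away from zero, as in \cite{jw}, one can take $\Lambda=\mathcal{O}(T)$ for all data.

A \emph{flow} is a measurable family $\lambda=(\lambda_t)_{t\le T}$ of probability measures on $\R^d$. Let $\Psi_\theta(\lambda)$ be the flow of laws of the solution $X^\lambda$ of \eqref{eq:sde} with $\lambda_t$ in place of $\mu_{t,\theta}$. Thus $\mu_\theta$ is the fixed point of $\Psi_\theta$. Set
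\[
\|\lambda-\lambda'\|_{\theta,t}=\sup_{s\le t}\sup_x|\xb_\theta(x,\lambda_s)-\xb_\theta(x,\lambda'_s)|.
\]
A \emph{stability constant} is any $S\ge1$ such that
\begin{equation}\label{eq:S}
\|\lambda-\mu_\theta\|_{\theta,t}\le S\,\|\lambda-\Psi_\theta(\lambda)\|_{\theta,t}\qquad\text{for all }\theta,\ \lambda\text{ and }t\le T.
\end{equation}
One can always take $S=e^{CT}$. Indeed, let $\varrho=\|\lambda-\Psi_\theta(\lambda)\|_{\theta,t}$ and $u(s)=\E|X^\lambda_s-X_s|^2$. For $s\le t$ we have $|\xb_\theta(x,\lambda_s)-\xb_\theta(x,\mu_{s,\theta})|\le\varrho+Ku(s)^{1/2}$. It\^o's formula then gives $u'\le C(u+\varrho^2)$, and Gronwall's lemma applies.

\subsection{Time Discretization}

We drop $\theta$ from the notation when it is fixed. Let $\Delta_l=2^{-l}$ and $\fl{t}{l}=\Delta_l\lfloor t/\Delta_l\rfloor$. A \emph{field} is a bounded measurable map $m:[0,T)\times\R^d\to\R^{d_\xi}$; it stands in for $\xb(x,\mu_t)$. The Euler process $X^{l,m}$ starts at $x_0$ and solves
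\[
dX_t=a\big(X_s,m(s,X_s)\big)dt+\sigma\big(X_s,m(s,X_s)\big)dW_t,\qquad s=\fl{t}{l}.
\]
A \emph{level-$l$ path} is a path indexed by the grid $\Delta_l\mathbb{Z}\cap[0,T]$, and $P^{l,m}$ is the law of $X^{l,m}$ on this grid.

Cost counts arithmetic operations, draws of standard random variables or from $\nu$, and evaluations of $a,\sigma,\xi,G,\nu,\varphi$.

\section{Methodology}\label{sec:method}

\subsection{Introduction}

We sample the posterior at one coarse level only. Each sampled path is then refined, level by level, without moving it at the observation times. So $\G$ and $\varphi$ never change, and the whole correction is carried by a weight close to one. In this section $\sigma$ is invertible.

Let $A$ be a large integer depending only on $(K,d,d_\xi)$. For an integer $p\ge\max\{A,T\}$ put
\begin{equation}\label{eq:par}
\rho_l=p\Delta_l^{1/2},\qquad \delta_l=ASp^{5/2}\rho_l,\qquad \gamma_l=Ap^{5/2}\delta_l .
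\end{equation}
At level $l$ these are the spatial mesh, the accuracy of the field and the bound on the log-weight. Let $\ls$ be the least level with $\gamma_\ls\le1/4$, and let $M=2^\ls$. Then
\begin{equation}\label{eq:M}
M\le32A^4S^2p^{12},\qquad \gamma_\ls\ge\tfrac16,\qquad \sum_{l>\ls}\gamma_l<\log2 .
\end{equation}
The finest level $L$ is required to satisfy $\ls\le L\le p$.

\subsection{Refining a Path}

Write $\phi(\cdot\,;c,\Sigma)$ for the density of $\mathcal{N}_d(c,\Sigma)$.

\begin{algo}[Refinement]\label{alg:ref}
The input is a level $l$, an integer $q\le2^{l-1}$, a threshold $\gamma$, a coarse field $m'$, a fine field $m$ and a level-$(l-1)$ path $U$. Write $\Delta=\Delta_l$, index time $k\Delta$ by $k$, and put $\underline k=2\lfloor k/2\rfloor$. Let $H$ be the power of two in $(1/(2q),1/q]$. Cut $[0,T]$ into blocks of $n=H/\Delta$ steps, and let $n_k=n-(k\bmod n)$ be the number of steps left in the current block.
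\begin{enumerate}
\item Put $(a'_k,\sigma'_k)=(a,\sigma)(U_{\underline k},m'(\underline k\Delta,U_{\underline k}))$. For odd $k$ draw $U_k\sim\mathcal{N}_d\big(\frac12(U_{k-1}+U_{k+1}),\frac{\Delta}{2}\sigma'_k\sigma_k'^{\top}\big)$ independently. Define $Z_k$ by $U_{k+1}=U_k+a'_k\Delta+\sigma'_k\sqrt\Delta Z_k$.
\item Set $V_0=x_0$. For $k=0,\dots,T2^l-1$ put $(a_k,\sigma_k)=(a,\sigma)(V_k,m(k\Delta,V_k))$ and
\[
v_k=\frac{V_k-U_k}{n_k},\qquad
\hat\sigma_k=\begin{cases}\sigma_k,&n_k>1,\\ \sigma'_k,&n_k=1,\end{cases}\qquad
V_{k+1}=V_k-v_k+a'_k\Delta+\hat\sigma_k\sqrt\Delta Z_k,
\]
\[
r_k=\frac{\phi(V_{k+1};V_k+a_k\Delta,\ \Delta\sigma_k\sigma_k^\top)}{\phi(V_{k+1};V_k-v_k+a'_k\Delta,\ \Delta\hat\sigma_k\hat\sigma_k^\top)} .
\]
\item Return $V$ and the point $w$ of $[e^{-\gamma},e^{\gamma}]$ nearest to $r=\prod_kr_k$.
\end{enumerate}
\end{algo}

If $n_k=1$ then $V_{k+1}=U_{k+1}$. So $V=U$ at the end of each block, and in particular at times $1,\dots,T$. Unless other values are specified, the algorithm is run at level $l$ with $q=3p$ and $\gamma=\gamma_l$.

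\subsection{Approximating the Laws}

Let $\mathsf B=x_0+[-3Kp,3Kp]^d$ and let $\Pi$ be the projection onto $\mathsf B$. Partition $\mathsf B$ into equal cubes with side in $[\rho_j/2,\rho_j]$, and let $[x]_j$ be the centre of the cube containing $\Pi x$.

We build fields $m^\ls,m^{\ls+1},\dots$ in turn. A \emph{level-$j$ sample with field $m$} is the following random function $D$. If $j=\ls$, draw $V\sim P^{\ls,m}$ and put $D(t,x)=\xi([x]_j,V_{\fl{t}{j}})$. If $j>\ls$, draw $U\sim P^{j-1,m^{j-1}}$, refine it to $(V,w)$ with coarse field $m^{j-1}$ and fine field $m$, and put
\[
D(t,x)=w\,\xi\big([x]_j,V_{\fl{t}{j}}\big)-\xi\big([x]_{j-1},U_{\fl{t}{j-1}}\big).
\]
Let $\widehat D_{l,j}[m](t,x)$ be the coordinatewise median of $2Ap+1$ averages, each of $M2^{l-j}$ fresh independent samples of this kind. The samples are stored, and a median is computed only when it is needed.

\begin{algo}[The field $m^l$, given $m^\ls,\dots,m^{l-1}$]\label{alg:law}
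Use the convention $m^{\ls-1}=0$.
\begin{enumerate}
\item For $j=\ls,\dots,l-1$ generate $\widehat D_{l,j}[m^j]$.
\item For $n=0,\dots,TM-1$ do the following. Let $m^{l,n}$ equal $m^l$ at times before $n/M$, and $m^{l-1}$ from then on. Generate $\widehat D_{l,l}[m^{l,n}]$, and on the window $\mathsf I_n=[n/M,(n+1)/M)$ define
\[
m^l=\sum_{j=\ls}^{l-1}\widehat D_{l,j}[m^j]+\widehat D_{l,l}[m^{l,n}].
\]
\end{enumerate}
\end{algo}

The field is updated one window at a time because \eqref{eq:S} does not make $\Psi$ a contraction.

\subsection{Markov Chain Monte Carlo Approach}

Let $\overline P$ be the law of $\zeta=(\theta,m^\ls,V^\ls)$, where $\theta\sim\nu$, the field $m^\ls$ comes from Algorithm \ref{alg:law}, and $V^\ls\sim P^{\ls,m^\ls}$. We regard a function of $(\theta,x_{1:T})$ as a function of $\zeta$ by taking $x_{1:T}=V^\ls_{1:T}$. The coarse posterior is $\pi^\star(f)=\overline P(\G f)/\overline P(\G)$.

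Let $\zeta_1,\dots,\zeta_I$ be the output of any sampler for $\pi^\star$. It enters our bound only through
\[
\mathcal M_I=\sup_{\|f\|_\infty\le1}\E\Big[\Big(\frac1I\sum_{i=1}^If(\zeta_i)-\pi^\star(f)\Big)^2\Big].
\]
One choice is the single-level particle marginal Metropolis-Hastings (PMMH) kernel of \cite{jw}, with Algorithm \ref{alg:law} in place of the particle system used there. If that kernel has a one-step minorization with constant $\alpha$, summing the geometrically decaying correlations gives $\mathcal M_I\le8/(\alpha I)$ from any starting point. Another sampler is built in the proof of Theorem \ref{thm:exact}.

\subsection{Final Algorithm}\label{sec:final}

Call a level-$l$ path $V$ \emph{tame} if $|V_t-V_{\fl{t}{j}}|\le\rho_j$ for all its grid times $t$ and all $\ls\le j\le l$. Independently for each $\zeta_i=(\theta,m^\ls,V^\ls)$, do the following.
\begin{enumerate}
\item Draw $J\in\{\ls,\dots,L\}$ with $\PP(J\ge l)=2^{\ls-l}$. Set $R_\ls=1$.
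\item For $l=\ls+1,\dots,J$: build $m^l$, refine $V^{l-1}$ to $(V^l,w_l)$ with fields $m^{l-1}$ and $m^l$, and set $R_l=R_{l-1}w_l$. As soon as any path simulated at stage $l$, including those in Algorithm \ref{alg:law}, is seen not to be tame, stop and set $R_l=\dots=R_J=R_{l-1}$.
\item Set $\omega_i=1+\sum_{l=\ls+1}^J2^{l-\ls}(R_l-R_{l-1})$.
\end{enumerate}
By \eqref{eq:M}, $R_l\in[1/2,2]$ always. The estimator is
\[
\widehat{\pi(\varphi)}=\frac{I^{-1}\sum_{i=1}^I\omega_i\varphi(\zeta_i)}{\max\{1/2,\ I^{-1}\sum_{i=1}^I\omega_i\}} .
\]

\section{Theory}\label{sec:theory}

Assumptions (A1), uniform ellipticity, and (A2), regularity in the parameter, are stated at the start of Appendix \ref{app}.

\begin{theorem}\label{thm:main}
Assume (A1). There are $A$ and $C$, depending only on $(K,d,d_\xi)$, such that for all $T$, all data, all bounded measurable $\varphi$, and all $(p,L,I)$ with $p\ge\max\{A,T\}$ and $\ls\le L\le p$,
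\[
\E\Big[\big(\widehat{\pi(\varphi)}-\pi(\varphi)\big)^2\Big]\le C\|\varphi\|_\infty^2\Big(\mathcal M_I+\frac LI+S^2p^{12}\Delta_L+e^{2(\Lambda-p)}\Big).
\]
The expected cost of each weight $\omega_i$ is at most $CS^8p^{54}$.
\end{theorem}

\begin{proof}
By linearity we may take $0\le\varphi\le1$. Let $\overline R(\zeta)\in[1/2,2]$ be the conditional mean of $R_L$ given $\zeta$, when step 2 is run up to level $L$. Put
\[
\overline\pi(\varphi)=\frac{\pi^\star(\overline R\varphi)}{\pi^\star(\overline R)}=\frac{\overline P(\overline R\G\varphi)}{\overline P(\overline R\G)}\in[0,1].
\]
The MSE is at most $2T_1+2T_2$, where $T_1=\E[(\widehat{\pi(\varphi)}-\overline\pi(\varphi))^2]$ and $T_2=(\overline\pi(\varphi)-\pi(\varphi))^2$.

Given $\zeta_1,\dots,\zeta_I$, the $\omega_i$ are independent with means $\overline R(\zeta_i)$. Since $|R_l-R_{l-1}|\le4\gamma_l\le2^{(\ls-l)/2}$, we have $\omega_i^2\le16\cdot2^{J-\ls}$, and $\E[2^{J-\ls}]\le L$. So for $f\in\{1,\varphi\}$,
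\[
\E\Big[\Big(\frac1I\sum_i\omega_if(\zeta_i)-\pi^\star(\overline Rf)\Big)^2\Big]\le\frac{16L}{I}+4\mathcal M_I .
\]
As $\pi^\star(\overline R)\ge1/2$, taking the maximum with $1/2$ does not increase the error of the denominator. Hence $T_1\le C(L/I+\mathcal M_I)$.

Lemma \ref{lem:bias}, applied to $g=\G\varphi$ and $g=\G$, gives
\[
T_2^{1/2}\le\frac{|\overline P(\overline R\G\varphi)-P(\G\varphi)|+|\overline P(\overline R\G)-P(\G)|}{P(\G)}\le4\gamma_L+Ce^{\Lambda-p},
\]
and $\gamma_L^2=A^4S^2p^{12}\Delta_L$. Finally, by Lemma \ref{lem:cost} and \eqref{eq:M}, the expected cost of $\omega_i$ is at most $\sum_l2^{\ls-l}Cp^5M^32^l\le Cp^6M^4\le CS^8p^{54}$.
\end{proof}

To turn this into a cost, let $\epsilon\in(0,1/4]$ and choose, for a large constant $A'$,
\begin{equation}\label{eq:choice}
p=\big\lceil A'\big(T+\Lambda+\log(S/\epsilon)\big)\big\rceil,\qquad L=\min\{l:\gamma_l\le\epsilon\}.
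\end{equation}
Then $2^L\le2A^4S^2p^{12}\epsilon^{-2}$, so $\ls\le L\le p$, and the last two terms of the bound are at most $\epsilon^2$. One PMMH iteration with $N\le M^2$ filter particles costs at most $C(p^5M^4+Np^2M^2)\le CS^8p^{54}$. With $I=\lceil(p+\alpha^{-1})\epsilon^{-2}\rceil$ we therefore obtain an MSE of at most $C\|\varphi\|_\infty^2\epsilon^2$ at expected cost at most
\[
C\,S^8p^{54}(p+\alpha^{-1})\,\epsilon^{-2}.
\]
The constant $\alpha$ may itself deteriorate with $T$. The next result avoids it.

\begin{theorem}\label{thm:exact}
Assume (A1) and (A2), and let $p$ be as in \eqref{eq:choice}. For every bounded measurable $\varphi$ there is an estimator of $\pi(\varphi)$ with MSE at most $C\|\varphi\|_\infty^2\epsilon^2$ and expected cost at most
\[
C(Sp)^{c(d+d_\theta)}+CS^8p^{55}\epsilon^{-2}.
\]
Here $c$ is an absolute constant, and $A',C$ depend only on $(K,d,d_\xi,d_\theta)$.
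\end{theorem}

In \cite{jw} the matrix $\sigma\sigma^\top$ is positive definite, but not uniformly so. The following result needs no ellipticity, and its hypotheses follow from those of \cite[Theorem 4.1]{jw}.

\begin{theorem}\label{thm:fixed}
Fix $T$ and the data. Let $\varphi$ and $G_\theta(\cdot,y_k)$ be bounded and Lipschitz in the state, uniformly in $\theta$. There is an estimator of $\pi(\varphi)$ with MSE $\mathcal{O}(\epsilon^2)$ and expected cost $\mathcal{O}(\epsilon^{-2}|\log\epsilon|^{15})$.
\end{theorem}

For the lower bounds, let $\mathcal C$ be the class of models with $d=d_\xi=1$, $x_0=0$, $\sigma\equiv1$, $G\equiv1$ and a uniform prior on $[0,1]$, in which $a_\theta,\xi_\theta$ and their first two derivatives are bounded by a fixed large constant. These satisfy (A1), and also the model assumptions (A1--2) of \cite{jw}. We consider randomized algorithms that access $a$ and $\xi$ only by point evaluations.

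\begin{theorem}\label{thm:lower}
Let $\varphi=\sin x_T$, and suppose that an algorithm has MSE at most $\epsilon^2$ on every model in $\mathcal C$. For an absolute constant $c>0$, its worst-case expected cost is at least
\begin{enumerate}
\item[(i)] $c\,\epsilon^{-2}$, if $T=1$ and $\epsilon$ is small enough;
\item[(ii)] $c\,e^{T/4}$, if $\epsilon=10^{-3}$ and $T$ is large enough.
\end{enumerate}
The models used for (i) have $S=1$, and those used for (ii) satisfy (A2).
\end{theorem}

So Theorem \ref{thm:fixed} is optimal up to the logarithm. Also, $\mathcal C$ admits $S=e^{CT}$ and $\Lambda=0$. Hence the powers of $S$ in Theorem \ref{thm:exact} cannot be replaced by $S^{o(1)}$.

\section{Examples}\label{sec:ex}

We bound $S$ in two cases. For related uniform-in-time results on particle systems on the torus, see \cite{dt}.

\subsection{Kuramoto Model}

The first example of \cite{jw} is
\[
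dX_t=\Big(\vartheta+\int\sin(X_t-y)\mu_t(dy)\Big)dt+\sigma dW_t,\qquad Y_k\mid X_k\sim\mathcal N(X_k,\tau^2).
\]
Let $\theta=(\vartheta,\log\sigma,\log\tau)$ range over a compact box, with Lipschitz log-prior, and let $\max_k|y_k|=\mathcal{O}(T)$. Truncate the drift outside the range of $\xb$ and rescale the box. Then (D1), (A1) and (A2) hold with $K$ independent of $T$, and Jensen's inequality gives $\Lambda=\mathcal{O}(T^3)$. By the next result, Theorem \ref{thm:exact} gives cost $\epsilon^{-2}$ times a polynomial in $T$ and $\log(1/\epsilon)$. No condition on the size of the noise is needed.

\begin{prop}
This model has a stability constant that does not depend on $T$.
\end{prop}

\begin{proof}
Fix $\lambda$ and $t$, and work on $[0,t]$. Let $\ell(s)=\int e^{iy}\lambda_s(dy)$. Let $\tilde c_n(s)$ and $c_n(s)$ be the integrals of $e^{iny}$ under $\Psi(\lambda)_s$ and $\mu_s$. Then $\varrho:=\|\lambda-\Psi(\lambda)\|_{\theta,t}=\sup|\ell-\tilde c_1|$ and $\|\lambda-\mu\|_{\theta,t}=\sup|\ell-c_1|$. It\^o's formula gives
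\[
\tilde c_n'=\big(in\vartheta-\tfrac12\sigma^2n^2\big)\tilde c_n+\tfrac n2\big(\bar\ell\tilde c_{n+1}-\ell\tilde c_{n-1}\big),\qquad n\ge1,
\]
and $c_n$ solves the same system with $c_1$ in place of $\ell$. By Duhamel's formula, both are within $2/(\sigma^2n)$ of $e^{inx_0+(in\vartheta-\sigma^2n^2/2)s}$. Write $|z|^2=\sum_{n\ge1}|z_n|^2$ for a sequence $z$, and $v=\tilde c-c$. It follows that $\int_0^1|c|^2ds\le C$, $|c(1)|\le C$ and $|v_n|\le C/n$.

For any sequence $z$,
\[
\operatorname{Re}\sum_{n=1}^N\bar z_n(\bar\ell z_{n+1}-\ell z_{n-1})=\operatorname{Re}(\bar\ell\bar z_Nz_{N+1})-\operatorname{Re}(\ell\bar z_1z_0).
\]
The bounds above let us send $N\to\infty$ in the time-integrated form of the next two inequalities. Taking $z=c$, with $c_1$ in place of $\ell$, gives $\frac{d}{ds}\sum_{n\ge1}|c_n|^2/n\le-\sigma^2|c|^2$ for $s\ge1$. Hence $\int_0^\infty|c|^2ds\le C$.

Now take $z=v$, for which $v_0=0$. Put $E=\sum_{n\ge1}|v_n|^2/n$ and $\kappa=\ell-c_1$, so that $|\kappa-v_1|\le\varrho$. Using $c_0=1$ and Young's inequality,
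\begin{align*}
E'&=-\sigma^2\sum_{n\ge1}n|v_n|^2+\operatorname{Re}\sum_{n\ge1}\bar v_n(\bar\kappa c_{n+1}-\kappa c_{n-1})\\
&\le-\sigma^2|v|^2-\operatorname{Re}(\bar v_1\kappa)+2|\kappa||v||c|
\le-\frac{\sigma^2}2E+\frac{\varrho^2}4+\frac4{\sigma^2}|c|^2(E+\varrho^2).
\end{align*}
Since $E(0)=0$ and $|c|^2$ is integrable, Gronwall's lemma gives $E\le C\varrho^2$. Thus $|\kappa|\le\varrho+E^{1/2}\le C\varrho$.
\end{proof}

\subsection{Periodic Models with Weak Interaction}

Assume (A1). Let $a,\sigma,\xi$ be $\mathbb Z^d$-periodic in each spatial variable, let $\sigma$ not depend on the law, and let $a$ be $\kappa$-Lipschitz in its second argument. By Aronson's Gaussian lower bound \cite{aronson}, the unit-time transition densities of \eqref{eq:sde} on the torus are at least $1/C$. These kernels therefore contract total variation. By Girsanov's theorem and Pinsker's inequality, replacing $\mu$ by $\lambda$ changes a kernel over a subinterval of $[0,t]$ of length at most one by at most $C\kappa\|\lambda-\mu\|_{\theta,t}$ in total variation. Summing a geometric series gives $\|\Psi(\lambda)-\mu\|_{\theta,t}\le C\kappa\|\lambda-\mu\|_{\theta,t}$. So $S=2$ is admissible for every $T$ once $C\kappa\le1/2$.

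\appendix
\section{Technical Proofs}\label{app}

Besides (D1), we use the following assumptions where indicated.
\begin{itemize}
\item[(\textbf{A1})] $\sigma_\theta(x,z)$ is invertible and $|\sigma_\theta(x,z)^{-1}|\le K$ for all $(\theta,x,z)$.
\item[(\textbf{A2})] $\Theta=[0,1]^{d_\theta}$ and $|x_0|\le K$. The functions $\log\nu,a,\sigma,\xi$ are $K$-Lipschitz in $\theta$, and
\[
|\log G_\theta(x,y_k)-\log G_{\theta'}(x',y_k)|\le K(T+|x|+|x'|)^2(|\theta-\theta'|+|x-x'|).
\]
\end{itemize}
Lemmas \ref{lem:ref}--\ref{lem:cost} assume (A1).

Call a field $f$ \emph{regular} if $|f(t,x)-f(s,y)|\le2K^2(|t-s|^{1/2}+|x-y|)$. For regular $f$, let $X^f$ solve \eqref{eq:sde} with $f(t,X_t)$ in place of $\xb(X_t,\mu_t)$. The usual Gronwall argument gives
\begin{equation}\label{eq:strong}
\sup_{t\le T}\|X^{l,m}_t-X^f_t\|_2\le e^{CT}\big(\|m-f\|_\infty+\Delta_l^{1/2}\big).
\end{equation}
Outside the proof of Theorem \ref{thm:fixed}, we use this only to identify a limit.

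For a flow $\lambda$ put $F_\lambda(t,x)=\xb(\Pi x,\lambda_t)$, and let $F=F_\mu$. If $\lambda$ is the flow of laws of an It\^o process with coefficients bounded by $K$, then $F_\lambda$ is regular. By the exponential martingale inequality and $T\le p$, such a process started at $x_0$ leaves $\mathsf B$ before time $T$ with probability at most $2de^{-2p}$. In particular, for such $\lambda$,
\begin{equation}\label{eq:box}
\PP\big(X^{F_\lambda}\ne X^\lambda\text{ on }[0,T]\big)\le2de^{-2p}.
\end{equation}

\begin{lem}\label{lem:ref}
There is $C_1\ge1$ with the following property. Let $q\ge\max\{2,T,l\}$, and let $m,m'$ be uniformly within $\delta$ of a regular field. Put $\beta=\delta+(q\Delta_l)^{1/2}$ and suppose $C_1q^{5/2}\beta\le\gamma\le1$. If $U\sim P^{l-1,m'}$, then the output of Algorithm \ref{alg:ref} satisfies
\[
\big|\E[w\,g(V)]-P^{l,m}(g)\big|\le Ce^{-q}\|g\|_\infty,\qquad \max_k\|V_k-U_{\underline k}\|_2\le C\beta,
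\]
for every bounded measurable function $g$ of a level-$l$ path.
\end{lem}

\begin{proof}
The hypothesis implies $2^l\ge q^6$, so the algorithm is defined. Its first step fills in a Brownian bridge, so the $Z_k$ are independent standard Gaussians. Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_{k-1}$. The denominator of $r_k$ is the conditional density of $V_{k+1}$ given $\mathcal F_k$. Hence $\E[r\,g(V)]=P^{l,m}(g)$, and for the first claim it suffices to show $\E|w-r|\le Ce^{-q}$. Put
\[
B_k=\sigma_k^{-1}(\hat\sigma_k-\sigma_k),\qquad u_k=\sigma_k^{-1}\big(v_k\Delta^{-1/2}+(a_k-a'_k)\Delta^{1/2}\big).
\]
These are $\mathcal F_k$-measurable, $B_k=0$ unless $n_k=1$, and
\begin{equation}\label{eq:rk}
r_k=|\det(I_d+B_k)|\exp\big(\tfrac12|Z_k|^2-\tfrac12|(I_d+B_k)Z_k-u_k|^2\big).
\end{equation}

\emph{Step 1: the distance between the paths.} In this step $\|\cdot\|=\|\cdot\|_{2q}$. We have $\|U_k-U_{\underline k}\|\le C(q\Delta)^{1/2}$. Comparing both fields with the regular one gives
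\begin{equation}\label{eq:coef}
\|a_k-a'_k\|+\|\sigma_k-\sigma'_k\|\le C(n_k\|v_k\|+\beta).
\end{equation}
At the start of a block $v_k=0$, and while $n_k>1$,
\[
v_{k+1}=v_k+\frac{(\sigma_k-\sigma'_k)\sqrt\Delta Z_k}{n_k-1}.
\]
So within a block $v_k$ is a Brownian integral. A continuous martingale $N$ with $N_0=0$ satisfies $\|N_t\|\le C\sqrt q\,\|\langle N\rangle_t^{1/2}\|$; see \cite{ck}. With sums over the earlier indices of the block, Minkowski's inequality gives
\[
\|v_k\|^2\le Cq\Delta\sum_{i<k}\frac{(n_i\|v_i\|+\beta)^2}{(n_i-1)^2}\le Cq\Delta\sum_{i<k}\|v_i\|^2+\frac{Cq\Delta\beta^2}{n_k}.
\]
The last term increases along the block, and $qn\Delta=qH\le1$. Gronwall's lemma therefore gives $\|v_k\|^2\le Cq\Delta\beta^2/n_k$. Hence $\|V_k-U_k\|=n_k\|v_k\|\le C\beta$, which proves the second claim. With \eqref{eq:coef} we also get $\|u_k\|^2+q\|B_k\|^2\le Cq\beta^2/n_k$.

Let $\mathcal E_k=\sum_{i=0}^k(|u_i|^2+q|B_i|^2)$, and let $\mathcal E$ be its final value. There are $T/H\le2q^2$ blocks, and on each $\sum1/n_k\le1+l\le2q$. So $\|\mathcal E\|_q\le Cq^4\beta^2$. By Markov's inequality, for a suitable $C'$,
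\begin{equation}\label{eq:energy}
\PP(\mathcal E>\eta^2)\le e^{-2q},\qquad\eta:=C'q^2\beta .
\end{equation}

\emph{Step 2: moments of one factor.} Drop the index $k$, and let $b\in\R$ satisfy $|b|\ge2$ and $|b||B|\le1/6$. The matrix $Q=B+B^\top+B^\top B$ has $|Q|\le3|B|$, so $|bQ|\le1/2$. Gaussian integration in \eqref{eq:rk} gives
\begin{align*}
\log\E[r_k^{\,b}\mid\mathcal F_k]={}&\tfrac b2\log\det(I_d+Q)-\tfrac12\log\det(I_d+bQ)-\tfrac b2|u|^2\\
&+\tfrac{b^2}2u^\top(I_d+B)(I_d+bQ)^{-1}(I_d+B)^\top u .
\end{align*}
The terms linear in $Q$ cancel between the two determinants. So this is at most $Cb^2(|u|^2+|B|^2)$.

\emph{Step 3: the product.} Let $\tilde r$ be the product of those $r_k$ for which $\mathcal E_k\le\eta^2$. This condition is $\mathcal F_k$-measurable and forces $|B_k|\le\eta/\sqrt q$. Put $b_0=\sqrt q/(6\eta)$. By hypothesis $(C_1/C')\sqrt q\,\eta\le\gamma\le1$, so $b_0\ge2$ if $C_1$ is large. Successive conditioning and Step 2 give $\E\tilde r=1$ and $\E[\tilde r^{\,b}]\le e^{Cb^2\eta^2}$ for $2\le|b|\le b_0$. Thus $\|\tilde r\|_2\le C$ and, for $C_1$ large,
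\[
\PP(|\log\tilde r|>\gamma)\le2\exp(Cb_0^2\eta^2-b_0\gamma)\le2\exp\Big(\frac{Cq}{36}-\frac{C_1q}{6C'}\Big)\le2e^{-2q}.
\]
Let $\mathcal B$ be the union of this event and the one in \eqref{eq:energy}. Off $\mathcal B$ we have $w=r=\tilde r$. Since $\E r=\E\tilde r=1$, it follows that $\E[r1_{\mathcal B}]=\E[\tilde r1_{\mathcal B}]\le C\,\PP(\mathcal B)^{1/2}$. Hence $\E|w-r|\le e\,\PP(\mathcal B)+\E[r1_{\mathcal B}]\le Ce^{-q}$.
\end{proof}

For $A$ large, \eqref{eq:par} shows that the lemma applies at every level $\ls<l\le p$ with $q=3p$, $\delta=\delta_{l-1}$ and $\gamma=\gamma_l$.

\begin{lem}\label{lem:weak}
Let $l\le p$, let $f$ be regular and let $\|m-f\|_\infty\le\delta$. Put $\Gamma=C_2p^{5/2}(\delta+\rho_l)$, for a suitable $C_2$.
\begin{enumerate}
\item[(i)] If $\psi$ is bounded by $K$ and $K$-Lipschitz, then $|\E\psi(X^{l,m}_t)-\E\psi(X^f_t)|\le C\Gamma$ for all $t\le T$.
\item[(ii)] If $\Gamma\le1$ and $g:\R^{dT}\to[0,1]$ is measurable, then
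\[
|\E g(X^{l,m}_{1:T})-\E g(X^f_{1:T})|\le2\Gamma\,\E g(X^f_{1:T})+Ce^{-p}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is trivial if $\Gamma>1$, so let $\Gamma\le1$. Put $X^{(0)}=X^{l,m}$ and $X^{(i)}=X^{l+i,f}$ for $i\ge1$. To pass from $X^{(i-1)}$ to $X^{(i)}$, apply Lemma \ref{lem:ref} with $q=p+i$ and
\[
\gamma^{(i)}=C_1(p+i)^{5/2}\big(\delta1_{\{i=1\}}+((p+i)\Delta_{l+i})^{1/2}\big).
\]
Since $p+i\le p(1+i)$, we have $\sum_i\gamma^{(i)}\le\Gamma$ for $C_2$ large. By \eqref{eq:strong}, $X^{(i)}_t\to X^f_t$ in $L^2$.

(i) For $t$ on the level-$l$ grid, the two claims of Lemma \ref{lem:ref} and $|w-1|\le2\gamma^{(i)}$ give
\[
|\E\psi(X^{(i)}_t)-\E\psi(X^{(i-1)}_t)|\le C(\gamma^{(i)}+e^{-p-i}).
\]
Sum over $i$ and use $e^{-p}\le\rho_l$. Times off the grid add $C\Delta_l^{1/2}$.

(ii) Put $g_i=\E g(X^{(i)}_{1:T})$. Since $V_{1:T}=U_{1:T}$ and $|\log w|\le\gamma^{(i)}$,
\[
e^{-\gamma^{(i)}}g_i-Ce^{-p-i}\le g_{i-1}\le e^{\gamma^{(i)}}g_i+Ce^{-p-i}.
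\]
For continuous $g$, iterate, let $i\to\infty$ and use $e^\Gamma-1\le2\Gamma$. A measurable $g$ is a limit of continuous $[0,1]$-valued functions in $L^1$ of the sum of the two laws.
\end{proof}

\begin{lem}\label{lem:field}
For $A$ large and each $\theta$, with probability at least $1-e^{-p}$,
\[
\|m^l-F\|_\infty\le\delta_l/2\qquad\text{for all }\ls\le l\le L.
\]
If $m^\ls$ is instead a given field with $\|m^\ls-F\|_\infty\le\delta_\ls$, the same holds for $\ls<l\le L$.
\end{lem}

\begin{proof}
In this proof $C$ does not depend on $A$.

\emph{The medians.} Consider one coordinate of one $\widehat D_{l,j}[m](t,x)$, and condition on everything generated before its samples. By Chebyshev's inequality, each average is within $2\|D(t,x)\|_2(M2^{l-j})^{-1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-Ap/4}$. It depends on $(t,x)$ only through $(\fl{t}{j},[x]_j,[x]_{j-1})$. Since $T,L\le p$, the fields involve at most $Cp^32^{(d+1)p}$ distinct medians. So for $A$ large, none fails with probability at least $1-e^{-p}$. We work on this event. All laws below are computed with the fields held fixed.

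We use induction on $l$ and, for each $l$, on $n$. Suppose that $\|m^j-F\|_\infty\le\delta_j$ for $\ls\le j<l$, and that $|m^l-F|\le\delta_l$ before time $n/M$. Let $s=(n+1)/M$, and let $E<\infty$ be the supremum of $|m^l-F|$ before time $s$. We show that $E\le\delta_l/2$. For $k\le n+1$ let $\lambda^k$ be the flow of laws of $X^{l,m^{l,k}}$, and put $\lambda=\lambda^{n+1}$.

\emph{Sampling error.} Let $k\le n$ and $t\in\mathsf I_k$. By the induction hypothesis, Lemma \ref{lem:ref} applies to every sample of level $j>\ls$ that enters $m^l(t,x)$, and gives $\|D(t,x)\|_2\le C\gamma_j$. This also holds for $j=\ls$, since $\gamma_\ls\ge1/6$. So each median is within
\[
C\gamma_j(M2^{l-j})^{-1/2}=C\gamma_\ls\Delta_l^{1/2}
\]
of its mean. There are at most $p$ terms. By Lemma \ref{lem:ref}, their means telescope to $\xb([x]_l,\lambda^k_{\fl{t}{l}})$ up to an error $Cpe^{-3p}$. Therefore
\begin{equation}\label{eq:samp}
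|m^l-F_{\lambda^k}|\le C\rho_l\qquad\text{on }\mathsf I_k\times\R^d.
\end{equation}

\emph{Lag error.} Drive the Euler processes that define $\lambda^k$ and $\lambda$ by one Brownian motion. They agree up to time $k/M$. On $\mathsf I_k$ their fields are $m^{l-1}$ and $m^l$, which are within $\delta'$ and $E$ of the regular field $F$. Here $\delta'=\delta_{l-1}$ if $l>\ls$, and $\delta'=K$ if $l=\ls$. Gronwall's lemma on this window of length $1/M$ bounds their $L^2$ distance by $CM^{-1/2}(\delta'+E)$. Now $M^{-1/2}\delta_{l-1}=\sqrt2\,\delta_\ls\Delta_l^{1/2}\le\rho_l$ and $M^{-1/2}\le\rho_\ls$. With \eqref{eq:samp} we obtain
\begin{equation}\label{eq:res}
|m^l-F_\lambda|\le\varrho:=C(\rho_l+M^{-1/2}E)\qquad\text{on }[0,s)\times\R^d.
\end{equation}

\emph{Stability.} Up to time $s$, $\lambda$ is the flow of the Euler process whose field is $m^l$ before $s$ and $F_\lambda$ afterwards. By \eqref{eq:res}, that field is within $\varrho$ of the regular field $F_\lambda$. Lemma \ref{lem:weak}(i) with $\psi=\xi(x,\cdot)$, together with \eqref{eq:box}, gives $\|\lambda-\Psi(\lambda)\|_{\theta,s}\le Cp^{5/2}\varrho$. By \eqref{eq:S} and \eqref{eq:res},
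\[
E\le\varrho+\|\lambda-\mu\|_{\theta,s}\le CSp^{5/2}(\rho_l+M^{-1/2}E)\le\frac CA(\delta_l+E),
\]
where we used $ASp^{5/2}M^{-1/2}\le\delta_\ls\le1$. For $A\ge3C$ this gives $E\le\delta_l/2$. For the last assertion, start the induction at $l=\ls+1$.
\end{proof}

\begin{lem}\label{lem:bias}
For every measurable $g:\Theta\times\R^{dT}\to[0,1]$,
\[
|\overline P(\overline Rg)-P(g)|\le2\gamma_LP(g)+Ce^{-p}.
\]
This remains true if, for each $\theta$, $m^\ls$ is a given field within $\delta_\ls$ of $F$.
\end{lem}

\begin{proof}
Fix $\theta$ and run the construction up to level $L$, at first without the stopping rule. Call $m^l$ \emph{good} if $\|m^l-F\|_\infty\le\delta_l$. By Lemma \ref{lem:field}, all fields are good with probability at least $1-e^{-p}$.

Condition on good fields; then $V^\ls$ still has law $P^{\ls,m^\ls}$. For a function $h$ of a level-$l$ path, put $\mathcal K_lh(u)=\E[w_lh(V^l)\mid V^{l-1}=u]$. Then $\|\mathcal K_lh\|_\infty\le e^{\gamma_l}\|h\|_\infty$. By Lemma \ref{lem:ref}, $|P^{l-1,m^{l-1}}(\mathcal K_lh)-P^{l,m^l}(h)|\le Ce^{-3p}\|h\|_\infty$. Telescoping gives
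\begin{equation}\label{eq:chain}
\big|\E[R_lh(V^l)]-P^{l,m^l}(h)\big|\le Cpe^{-3p}\|h\|_\infty .
\end{equation}
Take $l=L$ and $h(V)=g(\theta,V_{1:T})$, and recall that $V^L_{1:T}=V^\ls_{1:T}$. Then apply Lemma \ref{lem:weak}(ii) with $f=F$ and $\delta=\delta_L$, for which $\Gamma\le\gamma_L$ when $A$ is large, and apply \eqref{eq:box}. Averaging over the fields and over $\theta$ proves the claim without stopping.

Since $R_L\le2$ with or without stopping, it remains to show that stopping has probability at most $Ce^{-p}$. By the exponential martingale inequality, an Euler path of level at most $p$ fails to be tame with probability at most $Cp^22^pe^{-p^2/C}$. This is at most $e^{-3p}$, as $p\ge A$. Now take for the test function the indicator of not being tame, and use that all weights are at least $1/2$. By Lemma \ref{lem:ref}, a path refined with good fields inside Algorithm \ref{alg:law} fails with probability at most $Ce^{-3p}$. By \eqref{eq:chain}, each $V^l$ fails with probability at most $Cpe^{-3p}$ when the fields are good. Algorithm \ref{alg:law} simulates at most $Cp^34^p$ paths in total, because $M\le2^p$. So stopping has probability at most $e^{-p}+Cp^34^pe^{-3p}\le Ce^{-p}$.
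\end{proof}

\begin{lem}\label{lem:cost}
Stage $l$ of step 2 in Section \ref{sec:final} always costs at most $Cp^5M^32^l$. Building $m^\ls$ costs at most $Cp^5M^4$.
\end{lem}

\begin{proof}
Consider evaluating $m^j$ along a level-$j$ path, for as long as the path is tame. During one step of the level-$i$ grid, $i\le j$, the pair $([x]_i,[x]_{i-1})$ takes at most $C$ values along the path. So the term $\widehat D_{j,i}$ has to be computed at most $CT2^i$ times, each at cost $CpM2^{j-i}$. Summing over $i$, one path costs at most $Cp^3M2^j$. The same holds for the fields $m^{j,n}$.

At level $l$, Algorithm \ref{alg:law} draws $CpM2^{l-j}$ samples for each $j<l$, and $CpM$ samples of level $l$ for each of the $TM$ windows. The total cost is at most $Cp^5M^22^l+Cp^5M^32^l$. Paths of level $\ls$ are always tame, so the case $l=\ls$ needs no stopping rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
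Put $\varsigma=c_0p^{-3}M^{-2}$ for a small constant $c_0\le1$. Partition $\Theta$ into equal cubes of diameter in $[\varsigma/2,\varsigma]$. Subdivide in the same way the cubes of $\mathsf B$ that define $[\cdot]_\ls$. Build $m^\ls$ once at the centre $\theta'$ of each parameter cube, tabulate it, and use it for every $\theta$ in that cube. By Lemma \ref{lem:field}, all these fields are within $\delta_\ls/2$ of their targets, except with probability $C\varsigma^{-d_\theta}e^{-p}$. This is at most $\epsilon^2$ for $A'$ large. We truncate the final estimator to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$, so the exceptional event adds at most $4\|\varphi\|_\infty^2\epsilon^2$ to the MSE. The cost bounds below hold on that event too. For the error analysis, condition on fields outside it.

\emph{The fields are accurate on the whole cube.} Let $|\theta-\theta'|\le\varsigma$ and $\lambda=\mu_{\theta'}$. Compare the level-$\ls$ Euler chains for $\theta$ and $\theta'$, each with its own version of $F_\lambda$. By (A1) and (A2), their Gaussian transitions differ by at most $C\varsigma$ in total variation. So their laws differ by at most $CTM\varsigma\le C\rho_\ls$. Apply Lemma \ref{lem:weak}(i) with $\delta=0$ and $\psi=\xi_\theta(x,\cdot)$, and \eqref{eq:box}, to both chains. Since $\Psi_{\theta'}(\lambda)=\lambda$, this gives $\|\lambda-\Psi_\theta(\lambda)\|_{\theta,T}\le Cp^{5/2}\rho_\ls$. By \eqref{eq:S}, the fields $F$ for $\theta$ and $\theta'$ differ by at most $CSp^{5/2}\rho_\ls+K\varsigma$, with $C$ independent of $A$. This is at most $\delta_\ls/2$ for $A$ large. Hence Lemma \ref{lem:bias}, and with it Theorem \ref{thm:main}, holds with these base fields.

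\emph{Exact sampling.} Restrict $\pi^\star$ to $\Theta\times\mathsf B^{TM}$. Its density is proportional to the product of $\nu$, the $T$ likelihoods and $TM$ Gaussian transition densities. The base field is constant on each product of cubes. There, the logarithm of each factor is $Cp^2M$-Lipschitz in its arguments, by (A1) and (A2). Replace every factor by its value at the centres of the cubes. This changes the logarithm of the product by at most $Cp^3M^2\varsigma\le1$, for $c_0$ small.

Under the resulting piecewise constant density, given the parameter cube, the sequence of state cubes is a finite Markov chain. One backward recursion for each parameter cube gives its transition probabilities and the mass of that cube. There are at most $C\varsigma^{-d_\theta}$ parameter cubes and $C(p/\varsigma)^d$ state cubes. So the fields, the recursions and tables of cumulative probabilities cost at most $C(Sp)^{c(d+d_\theta)}$ in total. Afterwards a draw from the piecewise constant density costs at most $Cp^2M$, by binary search. Rejection sampling, with acceptance probability at least $e^{-2}$, turns such draws into independent samples of $\pi^\star$ conditioned on the path lying in $\mathsf B$.

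By Lemma \ref{lem:bias}, $2\overline P(\G)\ge\overline P(\overline R\G)\ge\frac12e^{-\Lambda}-Ce^{-p}\ge\frac14e^{-\Lambda}$. So under $\pi^\star$ the path leaves $\mathsf B$ with probability at most $Ce^{\Lambda-2p}\le C\epsilon$. Thus $\mathcal M_I\le1/I+C\epsilon^2$. Apply Theorem \ref{thm:main} with $I=\lceil p\epsilon^{-2}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Here all constants, including $A$ and $S=e^{CT}$, may depend on $T$, $G$, $\varphi$ and $P(\G)$. Delete both factors $p^{5/2}$ from \eqref{eq:par}, so that $M\le Cp^2$. Choose $p=\mathcal{O}(|\log\epsilon|)$ and $L$ as in \eqref{eq:choice}.

Replace refinement by synchronous coupling: $U$ and $V$ are Euler paths driven by one Brownian motion, and $w=1$. The means of the samples $D$ now telescope exactly. By \eqref{eq:strong}, $\|D(t,x)\|_2\le C\gamma_j$ under the induction hypothesis of Lemma \ref{lem:field}, and Lemma \ref{lem:weak}(i) holds with $\Gamma=C(\delta+\rho_l)$. The proof of Lemma \ref{lem:field} used (A1) only through these three facts. So that lemma holds for the new parameters, with the factors $p^{5/2}$ deleted from its proof. Lemma \ref{lem:cost} is unchanged. All paths are now Euler paths, so stopping again has probability at most $Ce^{-p}$.

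Draw $\theta\sim\nu$, a level $J$ as before, the fields up to level $J$, and one further Brownian motion. For $g\in\{\G\varphi,\G\}$ put $g_l=g(\theta,X^{l,m^l}_{1:T})$, frozen at its previous value after stopping, and
\[
\omega(g)=g_\ls+\sum_{l=\ls+1}^J2^{l-\ls}(g_l-g_{l-1}).
\]
Both choices of $g$ are bounded and Lipschitz in the state. By \eqref{eq:strong}, \eqref{eq:box} and Lemma \ref{lem:field},
\[
\|g_l-g(\theta,X_{1:T})\|_2\le C(\delta_l+e^{-p/2})\le C\gamma_l .
\]
Hence $|\E\omega(g)-P(g)|\le C\epsilon$ and $\E[\omega(g)^2]\le C\E[2^{J-\ls}]\le Cp$. Averages of $\lceil p\epsilon^{-2}\rceil$ independent copies estimate $P(\G\varphi)$ and $P(\G)>0$ with MSE $\mathcal{O}(\epsilon^2)$. Their ratio, truncated to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$, estimates $\pi(\varphi)$ with MSE $\mathcal{O}(\epsilon^2)$. The expected cost is at most $Cp^7M^4\epsilon^{-2}\le Cp^{15}\epsilon^{-2}$.
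\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Take $\xi=0$ and $a_\theta\equiv\arcsin h(\theta)$, with $h:[0,1]\to[-1,1]$ measurable. Then $\pi(\varphi)=e^{-1/2}\int_0^1h$. Randomized integration of such functions to root mean square error $\epsilon$ requires order $\epsilon^{-2}$ evaluations on average \cite[Section 2.2]{novak}.

(ii) Take, for every $\theta$,
\[
a(x,z)=\tfrac12\cos(x)\tanh(32z),\qquad \xi(x,y)=\sin y+\psi(y),\qquad 0\le\psi\le\tfrac1{64}.
\]
Put $s_t=\E\sin X_t$ and $b_t=\E\psi(X_t)$, so that $\pi(\varphi)=s_T$. If $\psi=0$, then $X=W$ and $s_T=0$.

In general, It\^o's formula and $|a|\le1/2$ give $\frac d{dt}\E\cos2X_t\ge-1-2\E\cos2X_t$. So $\E\cos2X_t\ge-1/2$, that is, $\E\cos^2X_t\ge1/4$. Also
\[
s_t'=\tfrac12\tanh\big(32(s_t+b_t)\big)\,\E\cos^2X_t-\tfrac12s_t .
\]
In particular $s_t'\ge-17|s_t|$, so $s_t\ge0$. Since $\tanh u\ge u/2$ on $[0,1]$, we have $s_t'\ge s_t+b_t$ whenever $s_t\le1/64$. It follows that
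\[
s_T\ge\min\Big\{\frac1{64},\ e^{T-1}\int_0^1b_t\,dt\Big\}.
\]

Fix a smooth $\chi:\R\to[0,1/64]$, supported in $(0,1)$ and equal to $1/64$ on $[1/3,2/3]$. For $1\le i\le n$ let $\psi_i(y)=n^{-2}\chi(ny-i+1)$. These functions have disjoint supports and give models in $\mathcal C$ that satisfy (A2). Let $\mathsf J_i$ be the middle third of $[(i-1)/n,i/n]$. For $t\in[1/2,1]$, Girsanov's theorem and the Cauchy-Schwarz inequality give
\[
\PP(X_t\in\mathsf J_i)\ge e^{-1/4}\,\PP(W_t\in\mathsf J_i)^2\ge c_1n^{-2}.
\]
So $\int_0^1b_tdt\ge c_2n^{-4}$ when $\psi=\psi_i$. With $n=\lfloor c_3e^{T/4}\rfloor$ and $c_3$ small, $s_T\ge1/64$ for each of $\psi_1,\dots,\psi_n$.

By Chebyshev's inequality, the output is below $1/128$ with probability at least $0.98$ when $\psi=0$. It is above $1/128$ with probability at least $0.98$ when $\psi=\psi_i$. With the same random input, the two runs coincide unless $\xi$ is evaluated at some $y$ in the support of $\psi_i$. So the run with $\psi=0$ makes such an evaluation with probability at least $0.96$, for every $i$. Its expected cost is therefore at least $0.96\,n$.
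\end{proof}

\begin{thebibliography}{99}\small
\bibitem{adh} Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72, 269--342.
\bibitem{aronson} Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 607--694.
\bibitem{aj} Awadelkarim, E. \& Jasra, A. (2024). Multilevel particle filters for partially observed McKean-Vlasov stochastic differential equations. arXiv:2404.15606.
\bibitem{bjst} Ballesio, M., Jasra, A., von Schwerin, E. \& Tempone, R. (2020). A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981.
\bibitem{bs} Bouillon, A. \& Samaey, G. (2026). Convergence of a single-ensemble multilevel scheme for McKean-Vlasov SDEs. arXiv:2609.10000.
\bibitem{ck} Carlen, E. \& Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.}, 19, 354--368.
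\bibitem{cn} Castre, A. \& Nickl, R. (2026). On gradient stability in nonlinear PDE models and inference in interacting particle systems. arXiv:2601.10326.
\bibitem{chada} Chada, N., Franks, J., Jasra, A., Law, K. \& Vihola, M. (2021). Unbiased inference for discretely observed hidden Markov model diffusions. \emph{SIAM/ASA J. Uncertain. Quantif.}, 9, 763--787.
\bibitem{dt} Delarue, F. \& Tse, A. (2021). Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
\bibitem{dg} Durham, G. B. \& Gallant, A. R. (2002). Numerical techniques for maximum likelihood estimation of continuous-time diffusion processes. \emph{J. Bus. Econom. Statist.}, 20, 297--316.
\bibitem{fg} Fang, W. \& Giles, M. B. (2018). Multilevel Monte Carlo method for ergodic SDEs without contractivity. arXiv:1803.05932.
\bibitem{giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 607--617.
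\bibitem{giles2} Giles, M. B. (2023). MLMC techniques for discontinuous functions. arXiv:2301.02882.
\bibitem{hkn} Hutzenthaler, M., Kruse, T. \& Nguyen, T. A. (2021). Multilevel Picard approximations for McKean-Vlasov stochastic differential equations. arXiv:2103.10870.
\bibitem{jw} Jasra, A. \& Wu, A. (2025). Bayesian parameter estimation for partially observed McKean-Vlasov diffusions using multilevel Markov chain Monte Carlo. arXiv:2504.15588.
\bibitem{jvv} Jerrum, M., Valiant, L. \& Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 43, 169--188.
\bibitem{nw} Ning, N. \& Wu, A. (2026). Bayesian inference for partially observed McKean-Vlasov SDEs with full distribution dependence. arXiv:2601.12515.
\bibitem{novak} Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, Springer.
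\bibitem{rg} Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 1026--1043.
\bibitem{rick} Ricketson, L. F. (2015). A multilevel Monte Carlo method for a class of McKean-Vlasov processes. arXiv:1508.02299.
\bibitem{snj} Saporiti, R., Nobile, F. \& Jasra, A. (2026). Multilevel Markov chain Monte Carlo for a class of partially observed diffusions with noiseless observations. arXiv:2612.00241.
\bibitem{stt} Szpruch, {\L}., Tan, S. \& Tse, A. (2017). Iterative particle approximation for McKean-Vlasov SDEs with application to multilevel Monte Carlo estimation. arXiv:1706.00907.
\bibitem{st} Szpruch, {\L}. \& Tse, A. (2019). Antithetic multilevel particle system sampling method for McKean-Vlasov SDEs. arXiv:1903.07063.
\bibitem{vhf} Vihola, M., Helske, J. \& Franks, J. (2020). Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scand. J. Stat.}, 47, 1339--1376.
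\bibitem{wang} Wang, F.-Y. (2011). Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. \emph{Ann. Probab.}, 39, 1449--1467.
\end{thebibliography}

\end{document}
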